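# WHEN BELLMAN'S EQUATION HAS A UNIQUE BOUNDED SOLUTION: SEMICONTINUOUS STOCHASTIC SHORTEST PATH PROBLEMS ON BOREL SPACES

Claude

*Autonomous unpublished manuscript*

We study stochastic shortest path problems with a Borel state space and one-stage costs that are bounded below but may have either sign, under standard compactness and continuity conditions. We give a condition on individual stationary policies that is necessary and sufficient for Bellman's equation to have exactly one bounded Borel solution vanishing at the destination. Under this condition, the solution is the optimal cost, successive approximation converges pointwise, and an optimal proper policy exists. With finitely many states, this gives the theorem of Bertsekas and Tsitsiklis together with its converse. Unlike the Borel space extension of James and Collins, our result assumes neither a lower bound on the optimal cost nor a bound on expected termination times. We also show that the finite-state hypothesis, carried over unchanged, allows an optimal cost of $-\infty$.

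## 1. Introduction.

In a finite directed graph with arc lengths of either sign, the theory of shortest paths rests on two conditions: the destination can be reached from every node, and all cycles have positive length. Under these conditions, the shortest distances are the only solution of Bellman's equation.

In the stochastic problem, a control determines the distribution of the next state, and a stationary policy is called *proper* if it reaches the destination almost surely from every state. Bertsekas and Tsitsiklis [3, Proposition 2] treat finitely many states and compact control sets. They assume that a proper policy exists and that every other stationary policy has infinite cost from some state. They conclude that Bellman's equation has a unique solution, that successive approximation converges to it, and that it determines an optimal proper policy.

With infinitely many states, the main obstacle is to bound the optimal cost from below. The bound in [3] comes from compactness of the set of stationary policies and a semicontinuity property of their costs. Neither is available on a general state space. We derive the bound in a different way, and identify exactly what is needed for it and for uniqueness.

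Our condition has three parts. Some proper policy must have uniformly bounded finite-horizon costs. The infinite cost requirement of [3] must hold within each set of states that a stationary policy never leaves. Finally, each proper policy must have a cost function that is bounded below, by a constant that may depend on the policy. For Borel models with one-stage costs bounded below, compact level sets of the cost, and setwise or weakly continuous transitions (Assumption 2 in §2), we prove the following.

(a) The condition holds if and only if Bellman's equation has exactly one bounded Borel solution that vanishes at the destination.

(b) When it holds, that solution is the optimal cost function and an optimal proper policy exists. Successive approximation and a form of policy iteration converge pointwise.

(c) The infinite cost requirement cannot be imposed on the whole state space only. The optimal cost can then be $-\infty$, even with bounded costs and two controls.

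We also give a sufficient condition of the same kind for problems whose optimal cost is unbounded above.

Earlier work may be summarized as follows. The problem goes back to Eaton and Zadeh [5], and Veinott [18] established a contraction property when all policies are proper. For finitely many states, Bertsekas and Yu [4] and Guillot and Stauffer [9] relax the hypotheses of [3] and optimize over proper policies; uniqueness may then fail. On Borel spaces, Pliska [14] treats problems in which all policies are *transient*, meaning that the expected termination time is bounded over the initial states. Feinberg and Huang [7] and Peng, Stachurski, and Yeh [13] work with related conditions that hold uniformly over policies. The general theory of total cost problems (see Feinberg [6] and Yu [19]) requires the expected sum of the negative parts of the costs to be finite under every policy. Bertsekas [1] allows infinite state spaces and improper policies, but requires nonnegative costs, and notes that his analysis does not extend to costs of both signs without major changes.

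The closest work is that of James and Collins [10]. They extend the results of [3] to Borel spaces with costs of both signs, using transient policies in place of proper ones, under the additional assumption that the optimal cost function is bounded below. They also give a sufficient condition for that assumption, directed in particular at countable state spaces. Our Example 1 shows that such an assumption cannot simply be deleted, and our Proposition 2 shows what can replace it. Because our condition is necessary, it covers every model satisfying Assumption 2 in which the bounded solution exists and is unique. These include models in which no policy has a finite expected termination time (Example 2).

Problems with cycles of zero cost, such as those in [4] and in [3, Proposition 3], are outside our scope. By (a), they cannot have a unique solution among all bounded functions.

## 2. Problem formulation.

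The state space $S$ is a Borel subset of a Polish space. It contains an isolated point $o$, the *destination*. Controls lie in a Polish space $U$. At state $s$, the available controls form a nonempty set $U(s)$, and $\Gamma=\{(s,u)\mid u\in U(s)\}$ is a Borel set. Using $u$ at $s$ costs $c(s,u)$, and the next state has distribution $p(\cdot\mid s,u)$. Here $p$ is a Borel stochastic kernel, and $c:\Gamma\to\mathbb R$ is Borel with $c\ge -C$ for a constant $C\ge0$. For all $u\in U(o)$, we have $c(o,u)=0$ and $p(\{o\}\mid o,u)=1$.

A *policy* $\pi$ chooses available controls by Borel rules, which may be randomized and depend on the history. Together with an initial state $s$, it determines the law $\Pr_s^\pi$ of the states $\xi_t$ and controls $u_t$ (see [2]). We set

$$J_{\pi,n}(s)=E_s^\pi\sum_{t=0}^{n-1}c(\xi_t,u_t),\qquad J_\pi(s)=\liminf_{n\to\infty}J_{\pi,n}(s),\qquad J^*(s)=\inf_\pi J_\pi(s). \tag{1}$$

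A policy is *optimal* if $J_\pi=J^*$. Let $M$ be the set of Borel functions $\mu:S\to U$ with $\mu(s)\in U(s)$ for all $s$. We identify $\mu\in M$ with the *stationary policy* that uses it at every stage.

Let $\tau$ be the first time at which the state is $o$. A policy $\pi$ *terminates from* $s$ if $\Pr_s^\pi(\tau<\infty)=1$. A stationary policy $\mu$ is *proper* if it terminates from every state, and *transient* if $\sup_sE_s^\mu\tau<\infty$. A Borel set $D$ is *$\mu$-invariant* if $p(D\mid s,\mu(s))=1$ for all $s\in D$.

For a Borel function $f:S\to(-\infty,\infty]$ that is bounded below, define

$$Q_f(s,u)=c(s,u)+\int f(s')\,p(ds'\mid s,u),$$

$$T_\mu f(s)=Q_f(s,\mu(s)),\qquad Tf(s)=\inf_{u\in U(s)}Q_f(s,u). \tag{2}$$

Bellman's equation is $f=Tf$. Both mappings are monotone and commute with the addition of constants. If $P_\mu$ denotes the transition operator of $\mu$, then

$$T_\mu^nf=J_{\mu,n}+P_\mu^nf. \tag{3}$$

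We write $\|\cdot\|$ for the supremum norm and $e$ for the indicator function of $S\setminus\{o\}$. Thus $P_\mu^ne(s)=\Pr_s^\mu(\tau>n)$. Limits of functions are pointwise. Let

$$X=\{f:S\to\mathbb R\mid f\text{ is bounded and Borel, and } f(o)=0\}.$$

Our assumptions are the following.

**Assumption 1.**

(a) There is a proper policy $\bar\mu$ with $\sup_n\|J_{\bar\mu,n}\|<\infty$.

(b) If $\mu\in M$, the set $D$ is $\mu$-invariant, and $\mu$ fails to terminate from some state of $D$, then $\sup_nJ_{\mu,n}(s)=\infty$ for some $s\in D$.

(c) For each proper policy $\mu$, we have $\inf_sJ_\mu(s)>-\infty$.

**Assumption 2.** One of the following two conditions holds.

(S) For all $s\in S$ and $a\in\mathbb R$, the set $\{u\in U(s)\mid c(s,u)\le a\}$ is compact. For every $s$ and every Borel set $B$, the function $p(B\mid s,\cdot)$ is continuous on $U(s)$.

(W) For all compact $K\subset S$ and $a\in\mathbb R$, the set $\{(s,u)\in\Gamma\mid s\in K,\ c(s,u)\le a\}$ is compact. For every bounded continuous $f$, the function $\int f(s')\,p(ds'\mid s,u)$ is continuous on $\Gamma$.

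These are the setwise and weak continuity conditions of Schäl [15], with compact level sets in place of compact control sets, as in [8]. Condition (S) holds whenever all the sets $U(s)$ are finite.

Let $\mathcal F$ be the class of functions $S\to(-\infty,\infty]$ that are bounded below and are Borel in case (S), or lower semicontinuous in case (W). If both cases apply, either may be chosen. Let $\mathcal F_0=\{f\in\mathcal F\mid f(o)=0\}$. A Borel function $f$ that is bounded below has a greatest minorant $\underline f$ in $\mathcal F$, which we call its *envelope*. In case (S), $\underline f=f$. Since $o$ is isolated, we always have $\underline f(o)=f(o)$, and adding a multiple of $e$ preserves $\mathcal F_0$.

To compare with [3], suppose that $S$ is finite, that a proper policy $\bar\mu$ exists, and that every improper stationary policy has infinite cost from some state. Proper policies are then transient, so Assumptions 1(a) and 1(c) hold. Given $\mu$ and $D$ as in Assumption 1(b), use $\mu$ on $D$ and $\bar\mu$ elsewhere. The resulting policy is improper, so it has infinite cost from some state. The expected sum of its absolute costs before it enters $D\cup\{o\}$ is finite. Hence the functions $J_{\mu,n}$ cannot be uniformly bounded above on the finite set $D$, and Assumption 1(b) holds.

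The compactness hypothesis of [3] implies (S). So does the weaker Assumption 2′ of that paper, which is used there together with finiteness of the optimal cost. Our results show that this extra finiteness hypothesis is unnecessary.

## 3. Main results.

Call $\ell\in X$ a *potential* if $\ell\le T\ell$. As with node potentials in deterministic networks, this means that the reduced costs $Q_\ell(s,u)-\ell(s)$ are nonnegative. We begin with the case in which a potential is given. The arguments for this case are adapted from the theory of nonnegative costs [15], [17], and the growth condition in part (b) is modeled on Yu and Bertsekas [20].

**PROPOSITION 1.** *Let Assumptions 1(b) and 2 hold, and suppose that a potential exists. Then:*

(a) *$J^*\in\mathcal F_0$ and $TJ^*=J^*$. Moreover, $J^*\le f$ whenever $f\in\mathcal F_0$ and $Tf\le f$.*

(b) *If $f\in\mathcal F_0$ and $f\le a(1+|J^*|)$ for some $a>0$, then $T^nf\to J^*$.*

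(c) *A policy $\mu\in M$ is optimal if and only if $T_\mu J^*=TJ^*$. Such policies exist, and they terminate from every state at which $J^*$ is finite.*

PROOF. We need two lemmas. The first collects the consequences of Assumption 2.

**LEMMA 1.** *Let Assumption 2 hold.*

(a) *If $f\in\mathcal F$, then $Tf\in\mathcal F$, and $T_\mu f=Tf$ for some $\mu\in M$.*

(b) *If $f_m\in\mathcal F$ and $f_m\uparrow f$, then $f\in\mathcal F$ and $Tf_m\uparrow Tf$.*

(c) *Let $f_0,f_1,\ldots\in\mathcal F$ have a common lower bound. Suppose that $Tf_k\le f_k$ for all $k$, or that $Tf_k=f_{k+1}$ for all $k$. Let $\phi_m$ be the envelope of $\inf_{k\ge m}f_k$, and let $\phi=\lim_m\phi_m$. Then $\phi\in\mathcal F$ and*

$$T\phi\le\phi\le\liminf_kf_k,\qquad \phi(o)=\liminf_kf_k(o).$$

(d) *If $h\in X$ and $Th\le h$, then $\{T^k\underline h\}$ is a nonincreasing sequence in $X\cap\mathcal F$. If it has a common lower bound, its limit is a fixed point of $T$ in $X$.*

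PROOF. (a) The function $f$ is an increasing limit of simple Borel functions in case (S), and of bounded continuous functions in case (W). Its integral against $p$ is therefore lower semicontinuous, in $u$ in case (S) and on $\Gamma$ in case (W). The level set hypothesis gives the same property for $c$. Since the integral is bounded below, each level set of $Q_f$ of the kind in Assumption 2 is a closed subset of a compact level set of $c$. In particular, the infimum in (2) is attained.

We use the Arsenin–Kunugui theorem [11, Theorem 18.18]: a Borel subset of $S\times U$ whose section at each $s$ is $\sigma$-compact has a Borel projection on $S$, and contains the graph of a Borel function defined on that projection.

The set $\{Tf\le a\}$ is the projection of $\{Q_f\le a\}$, so it is Borel. In case (W), its intersection with each compact set is compact, so it is closed. Thus $Tf\in\mathcal F$. The Borel set $\{(s,u)\in\Gamma\mid Q_f(s,u)=Tf(s)\}$ has nonempty sections. Its section at $s$ is compact if $Tf(s)<\infty$, and is the $\sigma$-compact set $U(s)$ otherwise. The theorem now provides $\mu$.

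(b) The class $\mathcal F$ is closed under increasing limits. Fix $s$ and let $a=\lim_mTf_m(s)$, so that $a\le Tf(s)$. If $a<\infty$, the sets $\{u\in U(s)\mid Q_{f_m}(s,u)\le a\}$ are nonempty, compact, and nested. By monotone convergence, a common point $u$ satisfies $Q_f(s,u)\le a$.

(c) For $k\ge m$, we have $T\phi_m\le Tf_k$. Under either hypothesis, this gives $T\phi_m\le\inf_{k\ge m+1}f_k$. Since $T\phi_m\in\mathcal F$, it follows that $T\phi_m\le\phi_{m+1}$. Part (b) yields $T\phi\le\phi$. The other assertions follow from the properties of the envelope.

(d) We have $T\underline h\le Th\le h$ and $T\underline h\in\mathcal F$, so $T\underline h\le\underline h$. Hence $f_k=T^k\underline h$ is nonincreasing in $k$. Also $f_k(o)=0$ and $f_k\ge-\|h\|-kC$. If the limit $f$ is bounded, then passing to the limit in $f_{k+1}(s)\le Q_{f_k}(s,u)$ gives $f\le Tf$. The inequalities $Tf\le Tf_k=f_{k+1}$ give the reverse. Q.E.D.

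For $g\in\mathcal F$ and any policy $\pi$, we have $E_s^\pi[c(\xi_t,u_t)+g(\xi_{t+1})]\ge E_s^\pi\,Tg(\xi_t)$. By backward induction,

$$T^nf(s)\le J_{\pi,n}(s)+E_s^\pi f(\xi_n),\qquad f\in\mathcal F. \tag{4}$$

**LEMMA 2.** *Let Assumption 1(b) hold. Suppose that $f:S\to(-\infty,\infty]$ is Borel and bounded below, and that $T_\mu f\le f$. Then $D=\{f<\infty\}$ is $\mu$-invariant, and $\mu$ terminates from every state of $D$. If also $f(o)=0$, then $\limsup_nJ_{\mu,n}\le f$.*

PROOF. For $s\in D$, we have $P_\mu f(s)<\infty$, which proves invariance. Choose $a\ge0$ with $f\ge-a$. By (3), $J_{\mu,n}\le f+a$ for all $n$. Assumption 1(b) therefore implies termination from every state of $D$. If $f(o)=0$, then $f\ge-ae$ and $J_{\mu,n}\le f+aP_\mu^ne$. The last term tends to zero on $D$. Q.E.D.

We turn to Proposition 1. Let $\ell$ be a potential and let $f\in X\cap\mathcal F$. By induction, $T^kf\ge\ell-\|f-\ell\|$. Lemma 1(c), applied to $f_k=T^kf$, gives $\phi\in\mathcal F_0$ with $T\phi\le\phi\le\liminf_kT^kf$. Choose $\mu$ with $T_\mu\phi=T\phi$. For any $g\in X\cap\mathcal F$, we have $T^ng\le J_{\mu,n}+\|g\|P_\mu^ne$. Applying Lemma 2 at the states where $\phi$ is finite, we obtain

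$$\limsup_nT^ng\le\phi\le\liminf_nT^nf. \tag{5}$$

Since $f$ and $g$ are arbitrary, the iterates from all starting functions in $X\cap\mathcal F$ converge to the same limit $\phi$. Inequality (4), applied to the zero function, gives $\phi\le J^*$. Lemma 2 gives $J_\mu\le\phi$. Thus $J^*=\phi\in\mathcal F_0$ and $TJ^*\le J^*$.

Suppose that $g\in\mathcal F_0$ and $Tg\le g$. Lemma 2, applied to a policy that attains $Tg$, shows that $J^*\le g$. Taking $g=TJ^*$ completes the proof of (a).

By Lemma 1(a), some $\mu\in M$ satisfies $T_\mu J^*=TJ^*=J^*$. For any such $\mu$, Lemma 2 shows that $J_{\mu,n}\to J^*$ and that $\mu$ terminates wherever $J^*$ is finite. For the converse in (c), take any $\mu\in M$ and consider the problem with control sets $\{\mu(s)\}$. It satisfies (S) and Assumption 1(b), and $\ell$ is a potential for it. By part (a), $J_\mu$ is bounded below and

$$T_\mu J_\mu=J_\mu. \tag{6}$$

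If $\mu$ is optimal, this reads $T_\mu J^*=J^*=TJ^*$. Part (c) follows.

Finally, let $f$ be as in (b). Since $J^*$ is bounded below, we have $-be\le f\le be+aJ^*$ for some $b>0$. The lower bound gives $\liminf_nT^nf\ge J^*$. Let $\mu\in M$ be optimal and let $J^*(s)<\infty$. Since $J^*=J_{\mu,n}+P_\mu^nJ^*$ and $J_{\mu,n}(s)\to J^*(s)$, we have $P_\mu^nJ^*(s)\to0$. Hence

$$T^nf(s)\le J_{\mu,n}(s)+bP_\mu^ne(s)+aP_\mu^nJ^*(s)\to J^*(s).\qquad\text{Q.E.D.}$$

In our main result, neither a potential nor a lower bound common to all policies is assumed.

**PROPOSITION 2.** *Let Assumption 2 hold. Then $T$ has exactly one fixed point in $X$ if and only if Assumption 1 holds. In that case:*

(a) *The fixed point is $J^*$, and it belongs to $\mathcal F$.*

(b) *For every $f\in X\cap\mathcal F$, we have $T^nf\to J^*$ pointwise.*

(c) *A policy $\mu\in M$ is optimal if and only if $T_\mu J^*=TJ^*$. Such policies exist, and all of them are proper.*

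(d) *If a policy $\pi$, stationary or not, fails to terminate from $s$, then $J_\pi(s)=\infty$.*

PROOF. The essential step is the following lemma, which is proved in the Appendix.

**LEMMA 3.** *Under Assumptions 1 and 2, $T$ has a fixed point in $X$.*

Suppose that Assumption 1 holds. The fixed point of Lemma 3 is a potential, so Proposition 1 applies. The function $J^*$ is bounded below, and it is bounded above by the bounded function $J_{\bar\mu}$. Thus $J^*$ is a fixed point in $X\cap\mathcal F$, and (b) and (c) follow. If $f\in X$ is any fixed point and $a=\|f\|$, then

$$T^n(-ae)\le f\le T^n(ae).$$

Both bounds converge to $J^*$. This proves uniqueness and (a).

Conversely, suppose that $f^*$ is the only fixed point of $T$ in $X$. The iterates $T^k\underline{f^*}$ are bounded below by $f^*-2\|f^*\|$. By Lemma 1(d), they decrease to a fixed point in $X$, which must be $f^*$. Hence $f^*\le\underline{f^*}$, so $f^*\in\mathcal F$.

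We next use a monotone iteration from [3]. For $a>0$, we have

$$f^*-ae\le T(f^*-ae)\le f^*.$$

Therefore $T^n(f^*-ae)$ increases to an element of $X$. This limit is a fixed point by Lemma 1(b), so it equals $f^*$. For any policy $\pi$, inequality (4) gives

$$T^n(f^*-ae)(s)\le J_{\pi,n}(s)+\|f^*\|-a\Pr\nolimits_s^\pi(\tau>n).$$

Letting $n\to\infty$, we find

$$J_\pi(s)\ge-2\|f^*\|+a\Pr\nolimits_s^\pi(\tau=\infty),\qquad\forall\,a>0. \tag{7}$$

This proves (d), as well as Assumptions 1(b) and 1(c). Now choose $\bar\mu$ with $T_{\bar\mu}f^*=f^*$. By (3), $\|J_{\bar\mu,n}\|\le2\|f^*\|$ for all $n$. By (7), $\bar\mu$ is proper. Thus Assumption 1(a) holds. Q.E.D.

We now examine the parts of Assumption 1. With finitely many states, we saw that part (b) need only be checked for $D=S$. The next example shows that this is false in general, even if infinite cost is required of every stationary policy that is not transient.

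**EXAMPLE 1.** *There is a problem with bounded costs and two controls, satisfying both (S) and (W), such that:*

(i) *a transient policy exists;*

(ii) *every stationary policy that is not transient has cost $+\infty$ from some state;*

(iii) *every stationary policy has a cost function that is bounded below;*

(iv) *$J^*$ takes the value $-\infty$, and $T$ has no fixed point in $X$.*

Let $I=\{0,1,2,\ldots\}$, and let $\mathcal P$ be the set of probability distributions on $I$, with the $\ell_1$ metric. The state space is the disjoint union of $\{o\}$, $I$, and $\mathcal P$. A state $q\in\mathcal P$ has one control, which costs nothing and leads to $i\in I$ with probability $q(i)$.

At $i\in I$, we may *stop*, moving to $o$ at no cost, or *continue*. Continuing at $i\ge1$ costs $1$ and leads to $i-1$. Continuing at $0$ costs $-2$ and leads to $i\ge1$ with probability $\gamma(i)=2^{-i}$. Conditions (S) and (W) are immediate. The policy that always stops is transient, which gives (i).

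A stationary policy $\mu$ is determined by its stopping set $B\subset I$. Suppose first that $B$ is empty. Since $\gamma$ has mean $2$, the cost at each $i\in I$ equals the expected decrease of the state. Thus

$$J_{\mu,n}(i)=i-E_i^\mu\xi_n. \tag{8}$$

One transition takes the point mass $\delta_0$ to $\gamma$, and takes $\gamma$ to $(\delta_0+\gamma)/2$. Starting from $0$, the expected state therefore never exceeds $2$. It follows that $J_{\mu,n}(i)\ge\min\{n,i\}-2$. Hence $J_\mu\ge-2$, and $J_\mu(q)=\infty$ for every $q$ with infinite mean.

Suppose next that $B$ has a least element $b$. If $b=0$, no negative cost is incurred. If $b\ge1$, each departure from $0$ lands in $\{b,b+1,\ldots\}$ with probability $2^{1-b}$, after which $0$ is never visited again. So $J_\mu\ge-2^b$, and (iii) follows.

For $i\ge b$, let $r(i)=i-\max\{j\in B\mid j\le i\}$. From $i$, the cost is $r(i)$ and the termination time is $r(i)+1$. If $r$ is bounded, then $\mu$ is transient. Otherwise, some $q$ supported on $\{b,b+1,\ldots\}$ has $J_\mu(q)=\sum_iq(i)r(i)=\infty$. This proves (ii).

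Finally, take $B=\{b,b+1,\ldots\}$ with $b\ge1$. The cost $y=J_\mu(0)$ is finite and satisfies

$$y=-2+\sum_{i=1}^{b-1}2^{-i}(i+y),$$

so $y=-(b+1)$. Therefore $J^*(0)=-\infty$. A fixed point $f\in X$ would give $J^*\ge-2\|f\|$ by (4), so there is none. This proves (iv).

Assumption 1(b) detects the failure. Under the policy that never stops, $I$ is invariant, and by (8) the finite-horizon costs are bounded above at each of its states.

The next example satisfies our assumptions but lies outside the theories based on transience or on summable negative costs.

**EXAMPLE 2.** Let $S=\{0,1,2,\ldots\}$ and $o=0$. At $i\ge1$, we may *wait* at cost $1$, or *walk* at cost $(-1)^i$, moving to $i-1$ or $i+1$ with equal probabilities.

The only proper policy always walks. Its costs alternate in sign until termination, so their partial sums lie in $[-1,1]$. If a stationary policy fails to terminate from a state of an invariant set, it waits somewhere in that set and has infinite cost there. Thus Assumptions 1 and 2 hold, and $J^*(i)$ is $-1$ for odd $i$ and $0$ for even $i$.

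From any $i\ge1$, every policy has infinite expected termination time. Under the optimal policy, the positive and the negative parts of the costs both have infinite expected sums. Moreover, $T^n(J^*-e)(i)=J^*(i)-1$ for $i>n$. The convergence in Proposition 2(b) therefore need not be uniform.

Assumption 1(c) does not follow from the other two parts. On the state space of Example 2, allow instead a free move to $o$, or a move from $i$ to $i-1$ at cost $-1$. Parts (a) and (b) then hold, but $J^*(i)=-i$.

There is, however, a simple test for part (c). *It holds if, for each $\mu\in M$, there is a finite measure $\lambda$ such that*

$$p(\cdot\mid s,\mu(s))\le\lambda(\cdot)\quad\text{whenever } c(s,\mu(s))<0. \tag{9}$$

Indeed, let $\mu$ be proper. By dominated convergence, $\int\Pr_s^\mu(\tau>n)\,\lambda(ds)\le1/2$ for some $n$. Given that a negative cost is incurred at time $t$, and given the history up to that time, the probability that $\tau>t+n+1$ is then at most $1/2$. If $L$ is the number of stages with negative cost, the strong Markov property gives $\Pr_s^\mu(L>k(n+1))\le2^{-k}$ for all $k\ge0$. Hence $J_\mu\ge-2C(n+1)$.

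Condition (9) holds if negative costs occur at only finitely many states. It also holds for systems $\xi_{t+1}=F(\xi_t,u_t)+w_t$ in $\mathbb R^d$ that terminate on entering a target set, when the $w_t$ are independent with a common nondegenerate Gaussian law and $F$ is bounded on $\{c<0\}$.

We finally consider problems in which $J^*$ may be unbounded above, or infinite at some states. Define the *stopped problem* by adding to every $U(s)$ a new control, isolated from $U$, that leads to $o$ at no cost. Its stationary policies follow some $\mu\in M$ until the state enters a given Borel set, and then stop.

**Assumption 1′.** The stopped problem satisfies parts (b) and (c) of Assumption 1.

Under Assumption 2, this is weaker than Assumption 1. To see this, let Assumption 1 hold, and modify a stationary policy of the stopped problem so that it switches to an optimal proper policy instead of stopping. The probability of termination is unchanged, and the finite-horizon costs change by at most $2\|J^*\|$. Inequality (7) then gives Assumption 1′. Note also that the stopped problem inherits condition (9).

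**PROPOSITION 3.** *Let Assumptions 1′ and 2 hold. Then the original problem has a potential, and all the conclusions of Proposition 1 hold for it. In particular, $J^*$ is bounded below, and it is the only fixed point of $T$ among the functions $f\in\mathcal F_0$ that satisfy $f\le a(1+|J^*|)$ for some $a>0$.*

PROOF. The stopped problem satisfies Assumption 2, and the policy that stops at once satisfies Assumption 1(a). By Lemma 3, there is $\ell\in X$ with $\ell=\min\{0,T\ell\}$. This is a potential for the original problem. Every $\mu\in M$ is also a policy of the stopped problem, so the original problem satisfies Assumption 1(b). Proposition 1 applies. Q.E.D.

## 4. Computing an optimal proper policy.

Let Assumptions 1 and 2 hold. We show that successive approximation yields an optimal policy in the limit, and that policy iteration yields proper policies whose costs converge to $J^*$.

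For successive approximation, start from $f\in X\cap\mathcal F$. Let $f_k=T^kf$, and choose $\mu_k\in M$ with $T_{\mu_k}f_k=f_{k+1}$. Since $\|f_k-J^*\|\le\|f-J^*\|$, the costs $c(s,\mu_k(s))$ are bounded. For each $s$, the sequence $\{\mu_k(s)\}$ thus lies in a compact subset of $U(s)$.

Let $u$ be a limit point of this sequence. The functions $\phi_m$ of Lemma 1(c) increase to $J^*$, as shown after (5), and

$$Q_{\phi_m}(s,\mu_k(s))\le f_{k+1}(s),\qquad k\ge m.$$

Lower semicontinuity in the control gives $Q_{\phi_m}(s,u)\le J^*(s)$. Monotone convergence then gives $Q_{J^*}(s,u)\le J^*(s)$.

If $d$ is the metric of $U$, the set $\{(s,u)\mid\liminf_kd(\mu_k(s),u)=0\}$ is Borel and has nonempty compact sections. By the Arsenin–Kunugui theorem, it contains the graph of some $\mu\in M$. By Proposition 2(c), every such $\mu$ is optimal and proper.

For policy iteration, start from a policy $\mu_0\in M$ with bounded cost, such as $\bar\mu$. Given $\mu_k$, let $y_k$ be the envelope of $J_{\mu_k}$, and choose $\mu_{k+1}$ so that

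$$T_{\mu_{k+1}}y_k=Ty_k.$$

In case (S), this is the usual algorithm. In case (W), taking the envelope ensures that the minimum is attained.

By (6), $TJ_{\mu_k}\le J_{\mu_k}$, so Lemma 1(d) gives $Ty_k\le y_k$. By Lemma 2, $\mu_{k+1}$ is proper and $J_{\mu_{k+1}}\le y_k$. Applying $T_{\mu_{k+1}}$ and using (6) again, we obtain

$$J^*\le J_{\mu_{k+1}}\le Ty_k\le y_k\le J_{\mu_k}.$$

By induction, $J^*\le J_{\mu_k}\le T^ky_0$ for $k\ge1$. Proposition 2(b) now shows that $J_{\mu_k}\downarrow J^*$.

## Appendix: Proof of Lemma 3.

We run successive approximation downward from the cost of $\bar\mu$. If the iterates have no common lower bound, Assumption 1(b) forces the sets on which they are nearly minimal to move away from every fixed state. We can then combine the minimizing policies on these sets into a single proper policy that violates Assumption 1(c).

The normalization by the infimum in Step 2 is borrowed from average cost theory; see Schäl [16]. Building a stationary policy by successive modifications that barely affect earlier initial states is an idea that goes back to Ornstein [12].

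We use one elementary fact repeatedly. If two stationary policies agree on a Borel set $R$, they induce the same law for the trajectory up to and including its first exit from $R$. In particular, they assign the same probability to any event on which the trajectory never leaves $R$.

**Step 1: A decreasing sequence.** Let $h=J_{\bar\mu}$ and $H=\|h\|$. By Assumption 1(a), $h\in X$, and Fatou's lemma applies to the identity $J_{\bar\mu,n+1}=T_{\bar\mu}J_{\bar\mu,n}$. This gives

$$Th\le T_{\bar\mu}h\le h.$$

By Lemma 1(d), the functions $f_k=T^k\underline h$ form a nonincreasing sequence in $X\cap\mathcal F$. The numbers $m_k=-\inf_sf_k(s)$ are finite and nondecreasing. If they are bounded, Lemma 1(d) gives the required fixed point. We assume from now on that $m_k\to\infty$, and derive a contradiction.

**Step 2: The normalized iterates diverge at every state.** Let $g_k=f_k+m_k$, and choose $\mu_k\in M$ attaining $Tg_k$. Then

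$$\inf_sg_k(s)=0,\qquad g_k(o)=m_k,\qquad T_{\mu_k}g_k=Tg_k\le g_k. \tag{10}$$

Lemma 1(c) gives $\phi\in\mathcal F$ with $T\phi\le\phi\le\liminf_kg_k$ and $\phi(o)=\infty$. Choose $\mu$ attaining $T\phi$. By Lemma 2, the set $\{\phi<\infty\}$ is $\mu$-invariant, and $\mu$ terminates from each of its states. Since this set does not contain $o$, it must be empty. Therefore

$$\lim_{k\to\infty}g_k(s)=\infty,\qquad\forall\,s\in S. \tag{11}$$

**Step 3: Successive modifications of $\bar\mu$.** Set $v_0=h$ and $\nu_0=\bar\mu$. For $j\ge1$, we construct a function $v_j\in X$, a policy $\nu_j\in M$, a Borel set $A_j\subset S\setminus\{o\}$, and a state $z_j$ with the following properties:

$$T_{\nu_j}v_j\le v_j,\qquad -H-j\le v_j\le H, \tag{12}$$

$$v_j\le v_{j-1},\qquad v_j(z_j)\le1-j, \tag{13}$$

$$v_j=v_{j-1}\ \text{ and }\ \nu_j=\nu_{j-1}\quad\text{outside }A_j, \tag{14}$$

$$\Pr\nolimits_{z_i}^{\nu_{j-1}}(\xi_t\in A_j\text{ for some }t\ge0)\le2^{-j},\qquad1\le i<j. \tag{15}$$

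Property (12) holds for $j=0$. Whenever it holds, Lemma 2 shows that $\nu_j$ is proper.

Suppose that the construction is complete through $j-1$, and let

$$A(k)=\{s\mid g_k(s)-j<v_{j-1}(s)\}.$$

By (11), each state belongs to only finitely many of the sets $A(k)$. Since $\nu_{j-1}$ is proper, almost every trajectory under it visits only finitely many states, and hence avoids $A(k)$ for all large $k$. By dominated convergence, the probability of visiting $A(k)$ from a fixed initial state tends to zero.

We may therefore fix $k$ so large that $A_j=A(k)$ excludes $o$ and satisfies the finitely many inequalities (15). Define

$$v_j=\min\{v_{j-1},\,g_k-j\},\qquad \nu_j(s)=\begin{cases}\mu_k(s),&s\in A_j,\\ \nu_{j-1}(s),&s\notin A_j,\end{cases}$$

and use (10) to choose $z_j$ with $g_k(z_j)\le1$. Then $v_j\in X$, and (13), (14), and the bounds in (12) hold. On $A_j$, we have

$$T_{\nu_j}v_j\le T_{\mu_k}(g_k-j)\le g_k-j=v_j.$$

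Outside $A_j$, we have

$$T_{\nu_j}v_j\le T_{\nu_{j-1}}v_{j-1}\le v_{j-1}=v_j.$$

This proves (12) and completes the construction.

**Step 4: The limiting policy.** Define the Borel function

$$N(s)=\sup\{j\ge1\mid s\in A_j\}\in\{0,1,\ldots,\infty\},$$

where the supremum of the empty set is $0$. Let $\nu(s)=\nu_{N(s)}(s)$ if $N(s)<\infty$, and let $\nu(s)=\bar\mu(s)$ otherwise. Then $\nu\in M$. By (14), $\nu=\nu_j$ on $\{N\le j\}$.

Let $Z=\sup_{t\ge0}N(\xi_t)$. The event $\{Z\le j\}$ is the event that the trajectory never leaves $\{N\le j\}$. Since $\nu_j$ is proper, we have for all $s$ and $j$

$$\Pr\nolimits_s^\nu(Z\le j)=\Pr\nolimits_s^{\nu_j}(Z\le j),\qquad\Pr\nolimits_s^\nu(Z\le j,\ \tau=\infty)=0. \tag{16}$$

Fix $1\le i\le j$. For $l>j$, let $F_l$ be the event that the trajectory visits $A_l$ but never visits $A_{j+1}\cup\cdots\cup A_{l-1}$. These events partition $\{Z>j\}$. The policies $\nu_j$ and $\nu_{l-1}$ agree outside $A_{j+1}\cup\cdots\cup A_{l-1}$. Hence, by (15),

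$$\Pr\nolimits_{z_i}^{\nu_j}(F_l)=\Pr\nolimits_{z_i}^{\nu_{l-1}}(F_l)\le2^{-l}.$$

Summing over $l>j$ and using (16), we obtain $\Pr_{z_i}^\nu(Z>j)\le2^{-j}$ for all $j\ge i$. Therefore

$$E_{z_i}^\nu Z<\infty,\qquad\forall\,i\ge1. \tag{17}$$

**Step 5: A proper policy with cost unbounded below.** Let

$$G=\{s\mid E_s^\nu Z<\infty\}.$$

This Borel set contains $o$, and by (17) it contains every $z_i$. It is $\nu$-invariant, because the Markov property gives

$$\int E_{s'}^\nu Z\ p(ds'\mid s,\nu(s))\le E_s^\nu Z.$$

From each state of $G$, the variable $Z$ is almost surely finite, so $\nu$ terminates by (16).

Let $\hat\nu$ equal $\nu$ on $G$ and $\bar\mu$ elsewhere. From a state outside $G$, this policy follows $\bar\mu$ until it enters $G$. Entry occurs almost surely, since $\bar\mu$ is proper and $o\in G$. The policy then follows $\nu$ and terminates. Thus $\hat\nu$ is proper, and $J_{\hat\nu}=J_\nu$ on $G$.

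It remains to bound this cost. Let $v=\inf_jv_j$. If $s\in G$ and $j=N(s)$, then $j<\infty$ and $v(s)=v_j(s)$. By (12), $|v|\le H+N$ on $G$. For the chain under $\nu$ started in $G$, all the variables $v(\xi_t)$ are therefore dominated by the integrable variable $H+Z$.

Moreover, for $s\in G$ and $j=N(s)$,

$$c(s,\nu(s))+\int v(s')\,p(ds'\mid s,\nu(s))\le T_{\nu_j}v_j(s)\le v_j(s)=v(s).$$

Taking expectations along the chain and summing, we obtain

$$J_{\nu,n}(s)\le v(s)-E_s^\nu v(\xi_n),\qquad s\in G.$$

Almost surely, $v(\xi_n)=v(o)=0$ for all large $n$. By dominated convergence, $J_\nu\le v$ on $G$. In particular, (13) gives

$$J_{\hat\nu}(z_i)\le v_i(z_i)\le1-i,\qquad\forall\,i\ge1.$$

Since $\hat\nu$ is proper, this contradicts Assumption 1(c). Hence $\{m_k\}$ is bounded, and $T$ has a fixed point in $X$. Q.E.D.

## References

[1] Bertsekas, D. P. (2018). Proper Policies in Infinite-State Stochastic Shortest Path Problems. *IEEE Trans. Automat. Control* **63** 3787–3792.

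[2] Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York.

[3] Bertsekas, D. P. and Tsitsiklis, J. N. (1991). An Analysis of Stochastic Shortest Path Problems. *Math. Oper. Res.* **16** 580–595.

[4] Bertsekas, D. P. and Yu, H. (2013, revised 2016). Stochastic Shortest Path Problems Under Weak Conditions. Report LIDS-2909, MIT.

[5] Eaton, J. H. and Zadeh, L. A. (1962). Optimal Pursuit Strategies in Discrete State Probabilistic Systems. *Trans. ASME Ser. D, J. Basic Eng.* **84** 23–29.

[6] Feinberg, E. A. (2002). Total Reward Criteria. In *Handbook of Markov Decision Processes*, E. A. Feinberg and A. Shwartz (eds.). Kluwer, Boston.

[7] Feinberg, E. A. and Huang, J. (2017). Reduction of Total-Cost and Average-Cost MDPs with Weakly Continuous Transition Probabilities to Discounted MDPs. arXiv:1711.06803.

[8] Feinberg, E. A., Kasyanov, P. O. and Zadoianchuk, N. V. (2012). Average Cost Markov Decision Processes with Weakly Continuous Transition Probabilities. *Math. Oper. Res.* **37** 591–607.

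[9] Guillot, M. and Stauffer, G. (2020). The Stochastic Shortest Path Problem: A Polyhedral Combinatorics Perspective. *European J. Oper. Res.* **285** 148–158.

[10] James, H. W. and Collins, E. J. (2006). An Analysis of Transient Markov Decision Processes. *J. Appl. Probab.* **43** 603–621.

[11] Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer-Verlag, New York.

[12] Ornstein, D. (1969). On the Existence of Stationary Optimal Strategies. *Proc. Amer. Math. Soc.* **20** 563–569.

[13] Peng, C., Stachurski, J. and Yeh, C.-H. (2026). A General Theory of Dynamic Programming under Long Run Discount Conditions. arXiv:2612.38181.

[14] Pliska, S. R. (1978). On the Transient Case for Markov Decision Chains with General State Spaces. In *Dynamic Programming and Its Applications*, M. L. Puterman (ed.). Academic Press, New York.

[15] Schäl, M. (1975). Conditions for Optimality in Dynamic Programming and for the Limit of $n$-Stage Optimal Policies to Be Optimal. *Z. Wahrsch. Verw. Gebiete* **32** 179–196.

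[16] Schäl, M. (1993). Average Optimality in Dynamic Programming with General State Space. *Math. Oper. Res.* **18** 163–172.

[17] Strauch, R. (1966). Negative Dynamic Programming. *Ann. Math. Statist.* **37** 871–890.

[18] Veinott, A. F., Jr. (1969). Discrete Dynamic Programming with Sensitive Discount Optimality Criteria. *Ann. Math. Statist.* **40** 1635–1660.

[19] Yu, H. (2015). On Convergence of Value Iteration for a Class of Total Cost Markov Decision Processes. *SIAM J. Control Optim.* **53** 1982–2016.

[20] Yu, H. and Bertsekas, D. P. (2015). A Mixed Value and Policy Iteration Method for Stochastic Control with Universally Measurable Policies. *Math. Oper. Res.* **40** 926–968.
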